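# The Optimal Complexity of Scaled Gradient Methods with Averaged and Cumulative Non-monotone Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast a scaled gradient method can be when its steps must pass a non-monotone line search test. Let $\kappa$ be the condition number of a smooth strongly convex objective, and let the scaling matrices have eigenvalues in $[1/\mu,\mu]$. For the cumulative Armijo test, the optimal number of iterations has order $\sqrt\kappa+\kappa^{5/8}/\sqrt\mu$, for all $\mu$ above an absolute constant. For the modified averaged test with weight $\eta$, it has order $\sqrt\kappa+(1-\eta)\kappa$, for every $\mu>1$. The lower bounds cover all deterministic rules for choosing step sizes and scaling matrices. The upper bounds are attained by explicit algorithms when the constraints are inactive.

**AMS classification.** 90C25; 90C60; 65K05; 65Y20

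## 1. Introduction

Consider the problem of minimizing a smooth function $f$ over a closed convex set $K\subseteq\mathbb R^n$. The scaled gradient projection (in short, SGP) method of Bonettini et al. [5] computes
$$y_k=P_{K,\mathcal D_k^{-1}}\big(x_k-\alpha_k\mathcal D_k\nabla f(x_k)\big),\qquad x_{k+1}=x_k+\lambda_k(y_k-x_k). \tag{1.1}$$
Here $\mathcal D_k$ belongs to the set $\mathfrak D_\mu$ of symmetric matrices with eigenvalues in $[1/\mu,\mu]$, and the projection is taken in the norm induced by $\mathcal D_k^{-1}$. We write $g_k=\nabla f(x_k)$ and $d_k=x_{k+1}-x_k$.

Since the work of Grippo et al. [7], it has been common to accept steps that increase $f$. Zhang and Hager [19] and Gu and Mo [8] compare the new function value with an average of earlier values. With the quadratic term added by Ou and Liu [16], this *averaged test* reads
$$f(x_{k+1})\le\mathcal T_k+\delta_1g_k^\top d_k-\delta_2\|d_k\|^2,\qquad \mathcal T_{k+1}=\eta\mathcal T_k+(1-\eta)f(x_{k+1}), \tag{A}$$
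where $\mathcal T_0=f(x_0)$, $\delta_1\in(0,1)$, $\delta_2>0$ and $\eta\in[0,1)$. Toint [17] instead accumulates the Armijo terms from a reference iteration. Taking the initial iteration as the reference gives the *cumulative test*
$$f(x_{k+1})\le f(x_0)+\delta_1\sum_{j=0}^kg_j^\top d_j. \tag{C}$$
The monotone Armijo test and the averaged tests all imply (C), with a suitable constant. The resulting summability of $-g_j^\top d_j$ is a basic step in their convergence analysis [2, 4].

Ansari, Babu, Sahu and Yao [2] combined (1.1) with (A). They derived a linear rate for strongly quasiconvex functions, and reported numerical gains which they attribute to the scaling and to the line search. Their rate bound, however, deteriorates as $\mu$ or $\eta$ grows. Similarly, Bonettini and Prato [4] observed that SGP can compete with accelerated methods, although their theory gives an unaccelerated rate. This raises the question of how much speed scaling and non-monotonicity can provide.

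Two benchmarks are known for strongly convex functions with condition number $\kappa$. Unrestricted first-order methods have complexity of order $\sqrt\kappa$ [13, 14]. Without scaling, the silver step sizes of Altschuler and Parrilo [1] give order $\kappa^{0.7864\ldots}$, also with projections [3]. This exponent is optimal for predetermined step sizes [9, 11]; see [20] for adaptive ones. These results do not address the effect of a scaling bound or of an acceptance test.

In this paper, we obtain matching upper and lower bounds for both tests. Let $\mathcal N_{\rm C}$ and $\mathcal N_{\rm A}$ be the optimal numbers of iterations under (C) and (A). Up to logarithmic factors,
$$\mathcal N_{\rm C}\asymp\sqrt\kappa+\frac{\kappa^{5/8}}{\sqrt\mu}\quad(\mu\ge\mu_0),\qquad\qquad \mathcal N_{\rm A}\asymp\sqrt\kappa+(1-\eta)\kappa\quad(\mu>1), \tag{1.2}$$
where $\mu_0$ is an absolute constant. Thus the exact exponent for (C) with bounded scaling is $5/8$. Under (A), the weight $\eta$ permits a speed-up by the factor $1/(1-\eta)$ until Nesterov's rate is reached, even with scaling matrices arbitrarily close to the identity.

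The paper is organized as follows. Section 2 defines the class of methods. Section 3 carries out an accelerated scheme using only scaled gradient steps. Sections 4 and 5 prove the upper bounds in (1.2), and Section 6 proves the lower bounds.

## 2. Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is $\gamma$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\gamma\ge2$. Its minimizer is $x^*$ and $f^*=f(x^*)$. We use the standard inequalities [14]
$$\gamma^2\|x-x^*\|^2\le 2\gamma\big(f(x)-f^*\big)\le\|\nabla f(x)\|^2\le2L\big(f(x)-f^*\big). \tag{2.1}$$
If $\varphi$ is convex with $h^{-1}$-Lipschitz gradient, then the *short step* $x\mapsto x-h\nabla\varphi(x)$ lowers $\varphi$ by at least $\frac h2\|\nabla\varphi(x)\|^2$ and does not increase $\|\nabla\varphi\|$. A *minorant* of $\varphi$ is an affine function below $\varphi$. The *tangent* at $x$ is the minorant that agrees with $\varphi$ at $x$.

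**Definition 2.1.** A *scaled gradient method* is a deterministic algorithm whose steps have the form
$$d_k=-\alpha_k\mathcal D_kg_k,\qquad\alpha_k>0,\quad\mathcal D_k\in\mathfrak D_\mu. \tag{2.2}$$
It knows $L$, $\gamma$ and the parameters of its test, and it receives $f(x_k)$ and $g_k$ at each iterate. In each iteration it may also inspect $f$ on a number of lines, this number being bounded independently of $n$ and $f$. The choices of $\alpha_k$ and $\mathcal D_k$ may depend arbitrarily on all past information.

We denote by $\mathcal N_{\rm C}(\varepsilon)$ the least $k$ for which some such method, all of whose steps pass (C), guarantees
$$\min_{j\le k}f(x_j)-f^*\le\varepsilon\big(f(x_0)-f^*\big)$$
for all $n$, $f$ and $x_0$. The number $\mathcal N_{\rm A}(\varepsilon)$ is defined in the same way with (A).

**Remark 2.2.**

(a) For $K=\mathbb R^n$, (2.2) is (1.1) with $\lambda_k$ absorbed into $\alpha_k$. Our lower bounds therefore apply to SGP. Our algorithms are instances of (1.1) whenever $K$ contains the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$, since accepted iterates lie in $\mathcal L$.

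(b) Suppose that (A) holds with $\delta_2\ge0$ and with weights $\eta_k\le\eta$. Then
$$f(x_{k+1})\le\mathcal T_{k+1}\le\mathcal T_k+(1-\eta)\big(\delta_1g_k^\top d_k-\delta_2\|d_k\|^2\big). \tag{2.3}$$
Hence (C) holds with $(1-\eta)\delta_1$ in place of $\delta_1$.

(c) We impose no upper bound on $\alpha_k$. The trial step in [2] forces $\|d_k\|\le\|g_k\|$, which already prevents acceleration on $\frac\gamma2\|x\|^2$.

The next fact is known; see Uschmajew and Vandereycken [18].

**Proposition 2.3.** *Let $g,d\ne0$, and let $\theta$ be the angle between $d$ and $-g$.*

(a) *If $d=-\alpha\mathcal Dg$ with $\alpha>0$ and $\mathcal D\in\mathfrak D_\mu$, then $\cos\theta\ge1/\mu$.*

(b) *If $\cos\theta\ge2\mu/(1+\mu^2)$, then $d$ has this form.*

*Proof.* (a) Both $\|g\|^2$ and $\|\mathcal Dg\|^2$ are at most $\mu\,g^\top\mathcal Dg$.

(b) The case $\theta=0$ is trivial. Otherwise, write $\cos\theta=2t/(1+t^2)$ with $t\in(1,\mu]$. In suitable orthonormal coordinates of their plane, $g$ and $-d$ are positive multiples of $(1,t)$ and $(t,1)$. Take $\mathcal D=\operatorname{diag}(t,1/t)$ on this plane and the identity on its orthogonal complement. ∎

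We set
$$\rho=\min\Big\{\frac12,\frac{\mu^2-1}{\mu^2+1}\Big\},\qquad h=\frac{1-\delta_1}{2(L+\delta_2)},$$
with $\delta_2=0$ when the test is (C). The letters $C,c$ denote positive constants that depend only on $\rho$; they are absolute for $\mu\ge2$. Constants in $O(\cdot)$ may also depend on $\delta_1$ and $\delta_2/L$.

## 3. Acceleration by Scaled Gradient Steps

An accelerated method needs gradients at extrapolated points, which a step (2.2) usually cannot reach. However, either a step (2.2) reduces the distance to such a point by a fixed factor, or the current tangent is already a good substitute for the tangent there.

In this section, $\varphi$ is convex with $h^{-1}$-Lipschitz gradient.

**Algorithm 3.1 (Move from the current iterate $p$ towards a target $y$).** Set $x=p$.

**Step 1:** Let $v=\nabla\varphi(x)$ and $b=x-y$. If $v^\top b>\frac h4\|v\|^2$, take the step
$$x\leftarrow x-\frac\rho4\Big(\|b\|\frac v{\|v\|}+\rho b\Big)$$
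and repeat Step 1.

**Step 2:** Let $\ell$ be the tangent at $x$. Take the short step to $p^+=x-hv$.

**Proposition 3.2.** *Let $H=\|p-y\|+h\|\nabla\varphi(p)\|$.*

(a) *Every step makes an angle at most $\arcsin\rho$ with $-\nabla\varphi(x)$. For $\varphi=f$, it has the form (2.2).*

(b) *Each step taken in Step 1 multiplies $\|x-y\|$ by at most $1-\rho^2/8$.*

(c) *$\varphi(p^+)\le\ell(y)-\frac h4\|v\|^2$.*

(d) *The steps have total length at most $CH$, and $h\|\nabla\varphi\|\le2H$ at all points visited.*

*Proof.* Part (a) follows from the form of the step and Proposition 2.3(b). For (b), since $v^\top b>0$, the new squared distance is at most $\|b\|^2(1-\rho^2/2+\rho^2/4)$. For (c), the exit condition gives
$$\varphi(p^+)\le\varphi(x)-\tfrac h2\|v\|^2=\ell(y)+v^\top b-\tfrac h2\|v\|^2\le\ell(y)-\tfrac h4\|v\|^2.$$
Finally, a step in Step 1 has length between $\rho\|b\|/8$ and $\rho\|b\|/2$, and $\|x-p\|\le2\|p-y\|$ throughout Step 1. Together with (b), this gives (d). ∎

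If Step 1 repeats forever, then $x\to y$, and for the purpose of the estimates we continue from $x=y$. Remark 3.5 shows that this never occurs in the runs we execute.

We now insert these moves into Nesterov's estimate sequence scheme [14].

**Algorithm 3.3 (Accelerated run from the current iterate $p_0$).** Set $z_0=p_0$, and
$$a_i=\frac{hi}8,\qquad A_i=\sum_{j\le i}a_j=\frac{hi(i+1)}{16},\qquad\tau_i=\frac{a_i}{A_i}=\frac2{i+1}.$$
For $i=1,2,\dots$, perform the following steps.

**Step 1:** Move from $p_{i-1}$ towards $(1-\tau_i)p_{i-1}+\tau_iz_{i-1}$. Let $p_i$ be the endpoint, $\ell_i$ the tangent returned, and $v_i=\nabla\ell_i$.

**Step 2:** Set $z_i=z_{i-1}-a_iv_i$.

We measure the size of a run by
$$E_i=\|z_i-p_0\|^2+\sum_{j\le i}a_j^2\|v_j\|^2,\qquad R_i=\max_{j\le i}\sqrt{E_j}.$$

**Proposition 3.4.** *For every $i\ge1$ and $x\in\mathbb R^n$, the following assertions hold.*

(a) *$A_i\varphi(p_i)+\frac12E_i\le\sum_{j\le i}a_j\ell_j(p_0)\le A_i\varphi(p_0)$.*

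(b) *$\varphi(p_i)\le\varphi(x)+\|x-p_0\|^2/(2A_i)$.*

(c) *In move $i$, the quantity $H$ of Proposition 3.2 is at most $8R_1$ if $i=1$, and at most $CR_{i-1}/i$ if $i\ge2$. During the first $i$ moves, all iterates are within $CR_i$ of $p_0$, and the squared step lengths sum to at most $CR_i^2$.*

(d) *$R_i\le C\big(\|x-p_0\|+A_i\|\nabla\varphi(x)\|\big)$.*

*Proof.* The function $\psi_i=\frac12\|\cdot-p_0\|^2+\sum_{j\le i}a_j\ell_j$ is minimized at $z_i$. Its minimum satisfies
$$\psi_i^*=\sum_{j\le i}a_j\ell_j(p_0)-\tfrac12\|z_i-p_0\|^2=\psi_{i-1}^*+a_i\ell_i(z_{i-1})-\tfrac12a_i^2\|v_i\|^2.$$
Since $A_ih/4\ge a_i^2$, Proposition 3.2(c) gives
$$A_i\varphi(p_i)\le A_{i-1}\varphi(p_{i-1})+a_i\ell_i(z_{i-1})-a_i^2\|v_i\|^2.$$
By induction, $A_i\varphi(p_i)+\frac12\sum_{j\le i}a_j^2\|v_j\|^2\le\psi_i^*$, which proves (a). Since $\psi_i(x)=\psi_i^*+\frac12\|x-z_i\|^2$, we also obtain
$$2A_i\big(\varphi(p_i)-\varphi(x)\big)+\|z_i-x\|^2+\sum_{j\le i}a_j^2\|v_j\|^2\le\|x-p_0\|^2. \tag{3.1}$$
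This proves (b).

(c) Let $e_i=\|p_i-p_0\|$, and let $x'$ be the point from which move $i$ takes its short step. Either $x'=p_{i-1}$, or Proposition 3.2(b) gives
$$\begin{aligned}\|x'-p_0\|&\le(1-\tau_i)e_{i-1}+\tau_iR_{i-1}+(1-\rho^2/8)\tau_i(e_{i-1}+R_{i-1})\\&\le\max\{e_{i-1},16R_{i-1}/\rho^2\}.\end{aligned}$$
Moreover, $h\|v_j\|=8a_j\|v_j\|/j$, so $\sum_{j\le i}h\|v_j\|\le11R_i$ by the Cauchy–Schwarz inequality. Hence $e_i\le(16/\rho^2+11)R_i$.

For $i\ge2$, we have $h\|\nabla\varphi(p_{i-1})\|\le h\|v_{i-1}\|\le8R_{i-1}/(i-1)$. The target is within $\tau_i(e_{i-1}+R_{i-1})$ of $p_{i-1}$. This bounds $H$. Move 1 is a single short step, with $H=h\|v_1\|\le8R_1$. The remaining claims follow from Proposition 3.2(d).

(d) Choose $j\le i$ with $E_j=R_i^2$. By (3.1) at the index $j$, convexity and (c),
$$R_i^2\le4\|x-p_0\|^2+4A_i\|\nabla\varphi(x)\|\big(\|x-p_0\|+CR_i\big).$$
Solving this inequality for $R_i$ gives (d). ∎

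**Remark 3.5 (Rounds).** We execute each of the following algorithms only until the first iterate with $\|g_k\|\le\|g_0\|/2$, and then restart it there. We call such a period a *round*.

Restarts preserve (C), because the inequalities of successive rounds add up. They preserve (A), because resetting $\mathcal T_k$ to $f(x_k)\le\mathcal T_k$ only makes later tests stricter. By (2.1), $O(\log(\kappa/\varepsilon))$ rounds give relative accuracy $\varepsilon$. It is therefore enough to analyze the first round.

As long as all steps have been accepted, a move takes at most $J=O(\log\kappa)$ steps, where $J$ can be computed in advance. Indeed, $\mathcal L$ has diameter at most $2\|g_0\|/\gamma$. An accepted first step in Step 1 of Algorithm 3.1 thus implies $\|p-y\|\le16\|g_0\|/(\rho\gamma)$. We only take steps from points where $\|\nabla\varphi\|\ge\frac12\|\nabla f\|\ge\|g_0\|/4$. Hence Step 1 ends once $\|x-y\|\le h\|g_0\|/16$, and Proposition 3.2(b) gives the bound.

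## 4. R-linear Convergence under the Averaged Test

The slack $\mathcal T_k-f(x_k)$ can pay for the increases of $f$ during a run. We end each run before it needs more slack than is available.

**Algorithm 4.1.** Fix a sufficiently small $\zeta=\zeta(\rho)\in(0,1/8]$, and set
$$M=\Big\lfloor\min\Big\{\sqrt\kappa,\frac{\zeta}{16J(1-\eta)}\Big\}\Big\rfloor.$$
If $M=0$, take only short steps. Otherwise, proceed as follows.

**Step 1:** Take one short step.

**Step 2:** Let $p_0$ be the current iterate, $\mathcal T$ its reference value, and $S=\mathcal T-f(p_0)$. Run Algorithm 3.3 with $\varphi=f$ until $f(p_i)\le f(p_0)-\zeta S$ or $i=M$. Repeat Step 2.

**Theorem 4.2.** *For every $\mu>1$ and $\eta\in[0,1)$, all steps of Algorithm 4.1 have the form (2.2) and pass (A). Moreover,*
$$\mathcal N_{\rm A}(\varepsilon)=O\Big(\big(\sqrt\kappa+(1-\eta)\kappa\big)\log^3\kappa\,\log\frac\kappa\varepsilon\Big).$$

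*Proof.* A short step passes (A), because $(L/2+\delta_2)h\le1-\delta_1$ and $f(x_k)\le\mathcal T_k$. By (2.1), during the round,
$$f(x_k)-f^*\ge\frac{f(x_0)-f^*}{4\kappa}. \tag{4.1}$$
If $M=0$, the round has $O(\kappa\log\kappa)$ steps and $1/(1-\eta)=O(\log\kappa)$, so the claim holds. Let $M\ge1$.

*Acceptance.* We argue by induction over the steps. The first move of a run is a short step. If move $i\ge2$ is executed, then $f(p_0)-\zeta S<f(p_j)\le f(p_0)$ for $j<i$. Proposition 3.4(a) gives $R_{i-1}^2\le2A_{i-1}\zeta S$. Hence $H^2\le C\zeta hS$ in this move, by Proposition 3.4(c).

By Proposition 3.2(d) and $\delta_2\le1/h$, each of
$$|f(x_{k+1})-f(p_{i-1})|,\qquad|g_k^\top d_k|,\qquad\delta_2\|d_k\|^2$$
is at most $C\zeta S$ throughout the move. Choose $\zeta$ so that $C\zeta\le1/8$. Then all function values in the run lie in $[f(p_0)-S/4,\,f(p_0)+S/8]$. Each step lowers the reference value by at most $2(1-\eta)S$, so its total loss is at most $2(1-\eta)MJS\le\zeta S/8$. Therefore,
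$$f(x_{k+1})-\delta_1g_k^\top d_k+\delta_2\|d_k\|^2\le f(p_0)+\tfrac38S\le\mathcal T_k.$$

*Number of steps.* Call a run *successful* if it lowers $f$ by at least $\zeta S$. A successful run multiplies the slack by at least $1+\zeta/2$. This follows from the preceding estimate, or from $\eta(1+\zeta)\ge1+\zeta/2$ if the run has a single step. Any other run multiplies the slack by at least $1-\zeta/8$.

The slack starts at no less than $h\|g_0\|^2/4$ and never exceeds $\|g_0\|^2/(2\gamma)$. Hence the number of successful runs exceeds the number of other runs by at most $O(\log\kappa)$.

An unsuccessful run has $M$ moves. Apply Proposition 3.4(b) to $x=p_0+t(x^*-p_0)$, where $t=\gamma A_M/2\le1$. With (2.1), this gives
$$f(p_M)-f^*\le(1-\gamma A_M/4)\big(f(p_0)-f^*\big).$$
No run ends above its starting value. By (4.1), there are thus $O(\kappa M^{-2}\log\kappa)$ unsuccessful runs. Each run has at most $MJ$ steps, so the round has $O(\kappa M^{-1}\log^2\kappa)$ steps. The definition of $M$ and Remark 3.5 complete the proof. ∎

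## 5. R-linear Convergence under the Cumulative Test

In this section $\mu\ge2$, so $\rho=1/2$ and $C,c$ are absolute. Define the *excess* of a step by
$$\omega_k=f(x_{k+1})-f(x_k)-g_k^\top d_k\in\big[0,\tfrac L2\|d_k\|^2\big].$$
Then (C) holds at the iterate $x_k$ if and only if
$$\delta_1\sum_{j<k}\omega_j\le(1-\delta_1)\big(f(x_0)-f(x_k)\big). \tag{5.1}$$

Long moves of Algorithm 3.1 can create too much excess. We instead take long steps directly, from iterates with a small gradient. After each long step, we use short accelerated runs to find another such iterate. We call this *settling*. Its last part uses regularization, as in [15].

**Proposition 5.1 (Settling).** *There is an absolute constant $C_0\ge1$ with the following property. Let $M\ge16$, $\lambda=A_M$ and $G>0$. Starting from any iterate $y$ and using steps (2.2), one can compute an iterate $\bar x$, a minorant $\ell$ of $f$ with gradient $q$, and a number $Q\ge0$ such that:*

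(a) *$\|\nabla f(\bar x)\|\le C_0G$ and $\|\bar x-y\|\le C_0(Q/G+\lambda G)$;*

(b) *$f(\bar x)\le\ell(y)-Q/4+C_0\lambda G^2$;*

(c) *$\lambda\|q\|^2\le4Q$, and $\|q\|\le C_0\big(\|\nabla f(x)\|+\|x-y\|/\lambda\big)$ for every $x$;*

(d) *the total excess and the difference $f(y)-f(\bar x)$ are both at most $C_0(\lambda/h)(Q+\lambda G^2)$;*

(e) *at most $C_0M\big(\log M+Q/(\lambda G^2)\big)$ moves are used.*

*Proof.* We first describe a *pass* from an iterate $y'$. Run Algorithm 3.3 on $f$ for $M$ moves. Put $R=R_M$, choose $i\le M$ with $E_i=R^2$, and define
$$\ell'=\frac{\sum_{j\le i}a_j\ell_j+\sum_{j\le M}a_j\ell_j}{A_i+A_M},\qquad\bar p=\frac{A_ip_i+A_Mp_M}{A_i+A_M}.$$
Make one further move towards $\bar p$, ending at $p$. This move has $H\le CR$, and $f(p)\le f(\bar p)$ by Proposition 3.2(c).

Add the inequalities of Proposition 3.4(a) for $i$ and $M$, and note that $\nabla\ell'=(2y'-z_i-z_M)/(A_i+A_M)$. With Proposition 3.4(c), we get
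$$f(p)\le\ell'(y')-\frac{R^2}{4\lambda},\qquad\|\nabla\ell'\|\le\frac{2R}\lambda,\qquad\|p-y'\|\le CR. \tag{5.2}$$
The excess of the pass is at most $CR^2/h$. So is $f(y')-f(p)$, since $h\|\nabla f(y')\|\le8R$.

Starting from $y$, perform passes until one has $R\le\lambda G$. This happens eventually, by (5.2). Let $Q$ be the sum of $R^2/\lambda$ over all passes, and let $\ell$ be the minorant from the first pass. There are at most $1+Q/(\lambda G^2)$ passes, and their values of $R$ sum to at most $Q/G+\lambda G$. The last endpoint $p$ satisfies $f(p)\le\ell(y)-Q/4$. Part (c) follows from (5.2) and Proposition 3.4(d).

For the last pass, (5.2) implies
$$f(x)\ge\ell'(x)\ge f(p)-C\lambda G^2-2G\|x-p\|\qquad\text{for all }x. \tag{5.3}$$
Let $\varphi=f+\frac2\lambda\|\cdot-p\|^2$. Its gradient is $h^{-1}$-Lipschitz, because $L\le1/(2h)$ and $\lambda\ge17h$. By (5.3), its minimizer $\hat p$ satisfies $\|\hat p-p\|\le C\lambda G$.

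Starting from $p$, perform successive runs of $M$ moves on $\varphi$. Since $\varphi$ is $(4/\lambda)$-strongly convex, Proposition 3.4(b) shows that each run halves the distance to $\hat p$. Apply Proposition 3.4(c) and (d) with $x=\hat p$. All iterates stay within $C'\lambda G$ of $p$, for an absolute constant $C'$, and the squared step lengths sum to at most $C\lambda^2G^2$. In particular, $\|\nabla\varphi-\nabla f\|\le4C'G$ at these iterates.

Stop at the first iterate $\bar x$ with $\|\nabla f(\bar x)\|\le40C'G$. Before that time, $\|\nabla\varphi-\nabla f\|\le\|\nabla f\|/10$. Each step therefore makes an angle at most $30^\circ+\arcsin(0.1)<36^\circ$ with $-\nabla f$. Since $\cos36^\circ>4/5$ and $\mu\ge2$, it has the form (2.2).

Also, $\|\nabla\varphi\|\ge36C'G$ before stopping, whereas $\|\nabla\varphi\|\le2^{-r}C\lambda G/h$ after $r$ runs. Thus at most $C\log M$ runs are made. Finally, convexity at $\bar x$ and (5.3) give $|f(\bar x)-f(p)|\le C\lambda G^2$. Combining the estimates for the passes and these runs proves (a), (b), (d) and (e). ∎

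To choose the direction of a long step, we keep an aggregate minorant, as in the bundle method of Kiwiel [10]. For $\Lambda>0$ and a minorant $m$ of $f$, define
$$\Psi(x,m)=f(x)-m(x)+\frac\Lambda2\|\nabla m\|^2\ge0.$$

**Proposition 5.2.** *Let $m$ and $\ell$ be minorants of $f$ with gradients $u$ and $q$.*

(a) *$f(x)-f^*\le2\big(1+\frac1{\gamma\Lambda}\big)\Psi(x,m)$.*

(b) *Suppose that $m$ minimizes $\Psi(x,\cdot)$ over a convex set of minorants containing $\ell$. Then*
$$\Psi(x,m)+\tfrac\Lambda2\|u-q\|^2\le\Psi(x,\ell).$$
*If the set contains the tangent at $x$, then $\nabla f(x)^\top u\ge\Psi(x,m)/\Lambda$.*

(c) *Let $0<\vartheta\le1/4$, $s=\vartheta\Lambda$, $y=x-su$ and $m^t=(1-t)m+t\ell$. For any $p$, put*
$$e=f(p)-\ell(y)+2s\vartheta\|q\|^2+\big(\|u\|+2\vartheta\|q\|\big)\|p-y\|.$$
*Then*
$$\Psi(p,m^\vartheta)\le\Psi(x,m)+e, \tag{5.4}$$
$$\Psi(p,m^{2\vartheta})\le(1-2\vartheta)\big(\Psi(x,m)+f(x)-f(p)\big)+(2-2\vartheta)e. \tag{5.5}$$

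*Proof.* (a) Put $r=\|x-x^*\|$. Using $m\le f$ and strong convexity at the midpoint of $x$ and $x^*$, we obtain
$$f(x)-f^*\le2\big(f(x)-m(x)\big)+\|u\|r-\tfrac\gamma4r^2\le2\big(f(x)-m(x)\big)+\|u\|^2/\gamma.$$

(b) The function $t\mapsto\Psi(x,(1-t)m+t\ell)$ is a quadratic with leading coefficient $\frac\Lambda2\|u-q\|^2$, and its derivative at $0$ is nonnegative. This gives the first claim. For the second, take $\ell$ to be the tangent at $x$ and expand the square.

(c) We have $m(y)=m(x)-s\|u\|^2$ and $s\,q^\top u=\ell(x)-\ell(y)\le f(x)-\ell(y)$. Substitute these into
$$\Psi(p,m^t)=f(p)-m^t(y)+(\nabla m^t)^\top(y-p)+\tfrac\Lambda2\|(1-t)u+tq\|^2.$$
For $0\le t\le2\vartheta$, this gives
$$\begin{aligned}\Psi(p,m^t)\le{}&f(p)-(1-t)m(x)-t\ell(y)+\frac{t(1-t)}\vartheta\big(f(x)-\ell(y)\big)\\&+\frac\Lambda2(1-t)(1-t+2\vartheta)\|u\|^2+e',\end{aligned}$$
where $e'=e-f(p)+\ell(y)\ge0$. For $t=\vartheta$, the right side equals
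$$(1-\vartheta)\big(f(x)-m(x)\big)+\tfrac\Lambda2(1-\vartheta^2)\|u\|^2+e.$$
For $t=2\vartheta$, it equals
$$(1-t)\big(\Psi(x,m)+f(x)-f(p)\big)+(2-t)\big(f(p)-\ell(y)\big)+e'.$$
Both claims follow. ∎

We combine the two propositions in an inner–outer scheme, in the spirit of accelerated proximal methods [12]. Set $C_1=48C_0^3$ and $\mu_0=20C_0C_1$, and assume $\mu\ge\mu_0$. Let $\beta\ge C_1$ be a sufficiently large constant depending only on $\delta_1$. The constants $C,c$ below do not depend on $\beta$.

Given $M\ge16$, $\nu\in[1,\mu/\mu_0]$ and $\sigma>0$, define
$$\lambda=A_M,\quad G=C_1\nu\sigma,\quad s=\frac{\beta\nu^2\lambda^2}h,\quad\vartheta=\frac\lambda{128s},\quad\Lambda=\frac s\vartheta,$$
$$N=\Big\lfloor\frac{\Lambda\sigma^2}{2C_0\lambda G^2}\Big\rfloor,\qquad B=\frac{\lambda\Lambda\sigma^2}h.$$
For large $\beta$, with $\asymp$ denoting equality up to absolute factors,
$$N\asymp\beta^2\nu^2M^4,\qquad Ns\asymp\beta^3h\nu^4M^8,\qquad Ns\sigma^2\asymp\beta B,\qquad Ns\ge32\Lambda. \tag{5.6}$$

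**Algorithm 5.3 (One stage).** The input is the current iterate $y_0$ and a minorant $m_{-1}$ with $\Psi_{-1}:=\Psi(y_0,m_{-1})\le\Lambda\sigma^2$. Write $u_j=\nabla m_j$. For $j=0,\dots,N$, perform the following steps.

**Step 1:** If $j\ge1$, take the *long step* from $\bar x_{j-1}$ to $y_j=\bar x_{j-1}-su_{j-1}$.

**Step 2:** Settle from $y_j$, obtaining $\bar x_j$, $\ell_j$, $q_j$ and $Q_j$.

**Step 3:** Let $m_j$ minimize $\Psi(\bar x_j,\cdot)$ over the convex hull of $m_{j-1}$, $\ell_j$ and the tangent at $\bar x_j$. Put $\Psi_j=\Psi(\bar x_j,m_j)$.

**Step 4:** If $\Psi_j<\Lambda\sigma^2/4$, end the stage.

A stage is *complete* if it is not ended by Step 4.

**Proposition 5.4.** *The following assertions hold for every stage.*

(a) *All steps have the form (2.2), all $\Psi_j$ are at most $3\Lambda\sigma^2$, and at most $CNM\log M$ moves are used.*

(b) *A complete stage lowers $f$ by at least $Ns\sigma^2/4\ge c\beta B$.*

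(c) *The total excess is at most $CB$.*

*Proof.* (a) Put $\bar g_j=\nabla f(\bar x_j)$. Let $\tilde u_0=u_{-1}$, and $\tilde u_j=(1-\vartheta)u_{j-1}+\vartheta q_j$ for $j\ge1$. We show by induction that
$$\Psi_j+\tfrac18Q_j+\tfrac\Lambda2\|u_j-\tilde u_j\|^2\le\Psi_{j-1}+\Lambda\sigma^2/N. \tag{5.7}$$
The earlier instances of (5.7) give $\Psi_{j-1}\le3\Lambda\sigma^2$, and hence $\|u_{j-1}\|\le\sqrt6\,\sigma$.

Let $j\ge1$. By Proposition 5.2(b) and Step 4, $\bar g_{j-1}^\top u_{j-1}\ge\sigma^2/4$. Since $\|\bar g_{j-1}\|\le C_0C_1\nu\sigma$, the cosine of the angle between these two vectors is at least $1/(10C_0C_1\nu)\ge2/\mu$. So the long step has the form (2.2).

Proposition 5.1(c) with $x=\bar x_{j-1}$, together with $\vartheta G\le\sigma/128$, gives
$$\|u_{j-1}\|+2\vartheta\|q_j\|\le3C_0^2\sigma,\qquad2s\vartheta\|q_j\|^2\le Q_j/16.$$
By Proposition 5.1(a) and the choice of $C_1$,
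$$3C_0^2\sigma\|\bar x_j-y_j\|\le Q_j/16+\lambda G^2.$$
Now apply Proposition 5.2(c) with $(x,m,\ell,p)=(\bar x_{j-1},m_{j-1},\ell_j,\bar x_j)$. By Proposition 5.1(b), its error term satisfies
$$e\le-Q_j/8+2C_0\lambda G^2\le-Q_j/8+\Lambda\sigma^2/N. \tag{5.8}$$
Thus (5.4) and Proposition 5.2(b) imply (5.7). For $j=0$, the same estimates apply to
$$\Psi(\bar x_0,m_{-1})\le\Psi_{-1}+f(\bar x_0)-\ell_0(y_0)+\|u_{-1}\|\|\bar x_0-y_0\|.$$

Summing (5.7), we obtain
$$\Psi_j\le3\Lambda\sigma^2,\qquad\sum_jQ_j\le24\Lambda\sigma^2,\qquad\sum_j\|u_j-\tilde u_j\|^2\le6\sigma^2. \tag{5.9}$$
The bound on the number of moves follows from Proposition 5.1(e).

(b) By (5.5), (5.8) and the choice of $m_j$,
$$f(\bar x_{j-1})-f(\bar x_j)\ge(1+2\vartheta)\Psi_j-\Psi_{j-1}-4\Lambda\sigma^2/N.$$
In a complete stage, $2\vartheta\Psi_j\ge s\sigma^2/2$ for all $j$. Also, $f(\bar x_0)\le f(y_0)+\Lambda\sigma^2$ by Proposition 5.1(b). Summing and using (5.6), we get
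$$f(y_0)-f(\bar x_N)\ge\tfrac12Ns\sigma^2-8\Lambda\sigma^2\ge\tfrac14Ns\sigma^2.$$

(c) By Proposition 5.1(d) and (5.9), the excess of all settling steps is at most $CB$. The same bound holds for $\sum_{j\ge1}\big(f(y_j)-f(\bar x_j)\big)$.

For the long steps, put $t_j=s\,\bar g_j^\top u_j\ge0$. The $j$th long step has excess $f(y_j)-f(\bar x_{j-1})+t_{j-1}$. By convexity at $\bar x_j$, this is at most
$$t_{j-1}-t_j+f(y_j)-f(\bar x_j)+C_0G\big(\|y_j-\bar x_j\|+s\|u_j-u_{j-1}\|\big). \tag{5.10}$$
Proposition 5.1(a) and (5.9) give $G\sum_j\|y_j-\bar x_j\|\le C\Lambda\sigma^2$. Since $\vartheta^2\Lambda\le\lambda$ and $N\le\Lambda/\lambda$, we also have
$$\sum_{j\ge1}\|u_j-u_{j-1}\|^2\le12\sigma^2+4\vartheta^2\sum_{j\ge1}\big(4Q_j/\lambda+6\sigma^2\big)\le C\sigma^2.$$
Using $s^2\le\Lambda\lambda$ and $NG^2\le\Lambda\sigma^2/\lambda$, we conclude that
$$t_0+sG\sum_{j\ge1}\|u_j-u_{j-1}\|\le CsG\sqrt N\,\sigma\le C\Lambda\sigma^2.$$
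Since $\Lambda\sigma^2\le B$, summing (5.10) proves (c). ∎

The stages are enlarged gradually, so that earlier progress always covers the current excess.

**Algorithm 5.5.**

**Step 1:** Take $k_0=\lceil\beta^3\rceil$ short steps. Set $M=16$, $\nu=1$ and $\sigma=\|g_{k_0}\|$. Take the tangent at $x_{k_0}$ as the current minorant.

**Step 2:** Execute one stage from the current iterate and minorant, and keep its last minorant.

**Step 3:** If the stage was not complete, halve $\sigma$. If it was complete, double $\sigma$, and also double $\nu$ if $2\nu\le\mu/\mu_0$, or $M$ otherwise. Return to Step 2.

**Theorem 5.6.** *For every $\mu\ge\mu_0$ and $\delta_1\in(0,1)$, all steps of Algorithm 5.5 have the form (2.2) and pass (C). Moreover,*
$$\mathcal N_{\rm C}(\varepsilon)=O\Big(\Big(\sqrt\kappa+\frac{\kappa^{5/8}}{\sqrt\mu}\Big)\log^3\kappa\,\log\frac\kappa\varepsilon\Big),$$
*with a constant that depends only on $\delta_1$.*

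*Proof.* The parameter $\Lambda$ never decreases, and $\Psi/\Lambda$ is non-increasing in $\Lambda$. By Proposition 5.4(a) and the exit rule of a stage, every stage therefore receives a valid input.

*Acceptance.* The initial short steps lower $f$ by at least $k_0h\sigma^2/2\ge c\beta B$, where $\sigma$ and $B$ belong to the first stage. Their excess is at most $(1-\delta_1)/2$ times their decrease, since $Lh=(1-\delta_1)/2$.

We have $B=128\beta^2\nu^4\lambda^4\sigma^2/h^3$. Thus $B$ is divided by $4$ after an incomplete stage, and is multiplied by at most $2^{10}$ after a complete one. Consider the stages that follow a given complete stage, up to and including the next complete one. By Proposition 5.4(b) and (c), their total excess is at most $C/\beta$ times the decrease in the given stage. The same holds with Step 1 in place of the given stage.

Fix $k\ge k_0$ and put $W=\sum_{j<k}\omega_j$. Let $P$ be the total decrease in Step 1 and in the complete stages finished by time $k$. For large $\beta$,
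$$W\le\Big(\frac{1-\delta_1}2+\frac C\beta\Big)P\le(1-\delta_1)P.$$
Every other step raises $f$ by at most its excess, so $f(x_0)-f(x_k)\ge P-W$. These two inequalities give (5.1). For $k<k_0$, (5.1) follows from the estimate for short steps.

*Number of steps.* For a complete stage, Propositions 5.2(a) and 5.4(b) give $Ns/4\le2(\Lambda+1/\gamma)$. By (5.6), this forces $Ns\le11/\gamma$. Since $\nu$ and $M$ only change after complete stages, every stage satisfies
$$\nu^4M^8=O(\kappa),\qquad\Lambda=O(1/\gamma). \tag{5.11}$$
In particular, there are $O(\log\kappa)$ complete stages.

At the start of any stage in the round, (2.1) and Proposition 5.2(a) give $\|g_0\|^2/(8L)\le2(\Lambda+1/\gamma)\sigma^2$. Hence $\|g_0\|^2=O(\kappa\sigma^2)$. Since initially $\sigma\le\|g_0\|$, there are also only $O(\log\kappa)$ incomplete stages.

Each stage takes $O(NMJ\log M)=O(\nu^2M^5\log^2\kappa)$ steps. By (5.11), $\nu^2M^5=O(\sqrt\kappa\,M)$. Either $M=16$, or $\nu>\mu/(2\mu_0)$ and hence $M=O(\kappa^{1/8}\mu^{-1/2})$. Remark 3.5 completes the proof. ∎

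## 6. Lower Bounds

We first recall the rotation argument of Nemirovski and Yudin [13]; see also [6].

**Proposition 6.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex with $(L-\gamma)$-Lipschitz gradient. Fix a method as in Definition 2.1 and a finite horizon. There are $n$ and $U\in\mathbb R^{n\times d}$ with orthonormal columns such that, for*
$$f(x)=F(U^\top x)+\tfrac\gamma2\|x\|^2,\qquad x_0=0,$$
*the following holds up to the horizon: coordinate $i$ of $U^\top x_k$ vanishes unless $\partial_iF(U^\top x_j)\ne0$ for some $j<k$.*

*Proof.* Answer every query as if all columns not yet chosen were orthogonal to the queried points. Choose column $i$ when $\partial_iF$ is first nonzero at an iterate. Take it orthogonal to the columns already chosen, and to all iterates and inspected lines so far. At the horizon, choose the remaining columns in the same way. This is possible for large $n$, and all answers agree with the resulting function. ∎

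The main example is a curved valley with about $\sqrt\kappa$ bends. Test (C) prevents a method from passing most bends by a wide margin. After each bend, the gradient remains large until a chain of new coordinates has been discovered. Travelling with a large gradient again violates (C).

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for all $\mu\ge1$ and $\varepsilon\le1/2$,*
$$\mathcal N_{\rm C}(\varepsilon)\ge c\Big(\sqrt\kappa+\frac{(\delta_1\kappa)^{5/8}}{\sqrt\mu}\Big),\qquad\mathcal N_{\rm A}(\varepsilon)\ge c\Big(\sqrt\kappa+\frac{\delta_2}L(1-\eta)\kappa\Big).$$

*Proof.* In each example, let $\bar k$ be the first index at which the initial gap has been halved.

*The term $(1-\eta)\kappa$.* Take $f=\frac\gamma2\|\cdot\|^2$ and $x_0\ne0$. Halving the gap requires $\sum_{k<\bar k}\|d_k\|\ge\|x_0\|/4$. By (2.3),
$$(1-\eta)\delta_2\sum_{k<\bar k}\|d_k\|^2\le\tfrac\gamma2\|x_0\|^2.$$
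The Cauchy–Schwarz inequality gives $\bar k\ge(1-\eta)\delta_2/(8\gamma)$.

For the remaining terms, we may assume $\kappa\ge7$ and rescale so that $L=7$ and $\gamma\le1$. We apply Proposition 6.1.

*The term $\sqrt\kappa$.* This part is classical and uses neither test. Let $d=\lceil\gamma^{-1/2}\rceil$ and
$$F(\xi)=-\xi_1+\tfrac12\sum_{i<d}(\xi_i-\xi_{i+1})^2.$$
Constant vectors show that $f^*\le-1/(2\gamma d)$. For $k<d$, the vector $U^\top x_k$ is supported on its first $k$ coordinates, so $f(x_k)\ge-k/2$. Hence $\bar k\ge\min\{d,1/(2\gamma d)\}\ge\gamma^{-1/2}/4$.

*The term $\kappa^{5/8}$.* Set
$$t=\frac1{12\gamma},\qquad p=\Big\lfloor\sqrt{\frac{\delta_1t}{384}}\Big\rfloor,\qquad s=\frac tp,\qquad r=\Big\lfloor\sqrt{\frac{\delta_1t}{1152\,\mu\,p^{3/2}}}\Big\rfloor.$$
If $p<8$ or $r=0$, then $(\delta_1\kappa)^{5/8}\mu^{-1/2}$ is at most an absolute multiple of $\sqrt\kappa$, and we are done. Otherwise,
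$$pr\ge c(\delta_1\kappa)^{5/8}\mu^{-1/2},$$
so it suffices to prove $\bar k\ge pr/4$.

Use a variable $\tau$ and $p$ blocks of variables $(z_i,y_{i,1},\dots,y_{i,r})$. With the abbreviation $y_{i,0}=z_i/\sqrt r$, define $F=-\tau+\sum_{i=1}^pF_i$, where
$$F_i=\frac12\Big(\frac{\tau-is}{\sqrt p}-z_i\Big)_+^2+\frac12\sum_{j=1}^r(y_{i,j-1}-y_{i,j})^2.$$
This function is convex. The first terms contribute at most $2$ to the Lipschitz constant of its gradient, and the chains contribute at most $4$.

We have $f(0)=0$ and $f\ge-\tau+\frac\gamma2\|x\|^2\ge-6t$. At the point with $\tau=4t$, $z_i=\tau/\sqrt p$ and $y_{i,j}=z_i/\sqrt r$, all $F_i$ vanish and the squared norm is $3\tau^2$. Hence $f^*\le-2t$. Write $\tau_k$ for the $\tau$-coordinate of $U^\top x_k$. Since $f(x_k)\le0$ and $f(x_{\bar k})\le-t$, we obtain
$$\gamma\|x_k\|\le2,\qquad\tau_{\bar k}>t.$$
Test (C) and Proposition 2.3(a) give
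$$\sum_{k<\bar k}\omega_k\le\frac{6t}{\delta_1},\qquad\sum_{k<\bar k}\|g_k\|\|d_k\|\le\frac{6\mu t}{\delta_1}. \tag{6.1}$$

For $1\le i\le p$, let $k_i\le\bar k$ be the first index with $\tau_{k_i}>is$, and put $o_i=\tau_{k_i}-is$. By Proposition 6.1, block $i$ vanishes for $k\le k_i$, and $y_{i,r}=0$ for $k\le k_i+r$.

We first bound the number of large overshoots. The excess of a step is the sum of the nonnegative excesses of the convex summands of $f$. In the step that reaches $x_{k_i}$, the summand $F_i$ has excess $o_i^2/(2p)$. By (6.1), the number of indices $i$ with $o_i>s/2$ is therefore at most
$$\frac{48pt}{\delta_1s^2}=\frac{48p^3}{\delta_1t}\le\frac p8. \tag{6.2}$$

Next, consider an iterate with $\tau\ge(i+\frac12)s$ and $y_{i,r}=0$. Let $\Gamma'$ be the norm of the gradient of $F_i$ with respect to block $i$. Since
$$y_{i,j-1}-y_{i,j}=-\sum_{l\ge j}\partial_{y_{i,l}}F_i,$$
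each such difference has absolute value at most $\sqrt r\,\Gamma'$. Summing over $j$ gives $z_i\le r^2\Gamma'$. The partial derivative in $z_i$ then gives $(\tau-is)/\sqrt p-z_i\le2\Gamma'$. Consequently,
$$\Gamma'\ge\Gamma:=\frac s{6r^2\sqrt p}\ge\frac{192\mu}{\delta_1},\qquad\|g_k\|\ge\Gamma-2\ge\frac\Gamma2. \tag{6.3}$$

Now suppose that $i\le p-2$, $o_{i+1}\le s/2$ and $k_{i+2}\le k_i+r$. At time $k_{i+1}$, the coordinate $\tau$ lies in $[(i+\frac12)s,(i+2)s]$, at distance at least $s/2$ from both ends. It leaves this interval by time $k_{i+2}$. Until it first does so, (6.3) applies. Hence
$$\sum_{k_{i+1}\le k<k_{i+2}}\|g_k\|\|d_k\|\ge\frac{\Gamma s}4.$$
These time intervals are disjoint for different $i$. By (6.1), there are at most $24\mu p/(\delta_1\Gamma)\le p/8$ such indices.

Together with (6.2), this shows that at least $p-2-p/4\ge p/2$ indices satisfy $k_{i+2}-k_i>r$. Since $\sum_i(k_{i+2}-k_i)\le2\bar k$, we conclude that $\bar k\ge pr/4$. ∎

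**Remark 6.3.** By Remark 2.2(b), the first bound also applies to the monotone Armijo test and to the tests of [8, 19], with $(1-\eta)\delta_1$ in place of $\delta_1$. For fixed $\mu$, $\delta_1$ and $\eta$, none of these tests admits a method of complexity $O(\sqrt\kappa)$. Theorem 4.2 remains valid for $\delta_2=0$. It gives that complexity, up to logarithms, as soon as $1-\eta\le\kappa^{-1/2}$.

## 7. Conclusion

Theorems 4.2, 5.6 and 6.2 establish the two laws (1.2). With bounded scaling, the cumulative Armijo test has optimal exponent $5/8$, and reaching Nesterov's rate requires $\mu$ of order $\kappa^{1/4}$. Under the modified averaged test, any fixed $\mu>1$ suffices, and reaching Nesterov's rate requires a memory $1/(1-\eta)$ of order $\sqrt\kappa$.

The algorithms are designed to attain worst-case bounds. Their constants are large, and we make no claim about their practical performance. The logarithmic factors, the range $1<\mu<\mu_0$ under (C), and matching upper bounds with active constraints are not settled here.
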